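# Secrets that survive forgetting: privacy and watermarks in Horn logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting variables from a Horn formula takes only polynomial size if new variables may be introduced. This article determines when the result can also hide what is forgotten. Call forgetting private if its results on formulae with the same retained consequences are computationally indistinguishable. Private forgetting from Horn to Horn formulae is possible in randomized polynomial time if and only if NP ⊆ BPP. A stronger failure occurs if and only if one-way functions exist. Any secret can then be embedded in a suitably generated random Horn formula without affecting its retained consequences, and be recovered, within a polynomial list, from every Horn formula with these consequences that an efficient adversary produces from it. Both properties hold except with negligible probability. Assuming one-way functions, the only finite Boolean constraint languages without private forgetting are the Horn languages that can express $ab\to c$, and their duals.

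## 1 Introduction

To forget variables from a formula is to drop them while keeping all the formula says about the others [LLM03, Del17]. One reason for doing so is to publish a knowledge base without disclosing a part of it [KWW09, GKLW17].

Size gets in the way. Liberatore [Lib20] shows that forgetting may enlarge a Horn formula exponentially, and counters the growth by introducing new variables. He argues that this does not undo forgetting. The old variables go because they must, possibly for legal reasons. The new ones are different variables, which only save space.

Logic alone does not make them different. Forgetting $x$ from $\{a\to x,\ b\to x,\ x\to c,\ x\to d\}$ and introducing $y$ may produce $\{a\to y,\ b\to y,\ y\to c,\ y\to d\}$. The result is correct and small, and hides nothing but a name. It still tells that $a$ and $b$ act through a common intermediate fact, which the consequences on $a,b,c,d$ do not.

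Privacy needs more. Two formulae with the same consequences on the retained variables should give results that no efficient observer can tell apart. In cryptography this is indistinguishability obfuscation [BGI+12]. There are reasons to expect it to be attainable. General circuits can be obfuscated under well-studied assumptions [JLS21], and Horn formulae can simulate circuits. The classical impossibility results concern stronger requirements: black-box simulation [BGI+12] and statistical indistinguishability [GR07].

The results of this article go the other way, and their assumptions are the weakest possible.

- **Privacy.** Horn formulae have private forgetting with Horn output if and only if NP ⊆ BPP.

- **Watermarks.** The first result is about procedures that are correct on all formulae. It leaves room for heuristics, and for methods tailored to the formula at hand. These fail too if one-way functions exist. A secret can then be placed in a random Horn formula so that it does not affect the retained consequences, and yet no efficient algorithm has a non-negligible chance of removing it while preserving them. One-way functions are also necessary for this.

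- **Other languages.** If one-way functions exist, Horn logic and its dual are the only places in Post's lattice where private forgetting fails for finite languages. The weaker languages have canonical forms that are easy to compute. The stronger ones can encrypt.

The second result is a watermark that preserves meaning exactly. For general circuits, such watermarks are incompatible with obfuscation [BGI+12]; Cohen et al. [CHN+16] get around this by altering the function on a few inputs. For Horn formulae no alteration is needed.

The first two results come from one unconditional theorem. For certain formulae containing a secret, a polynomial-time algorithm lists the secret given *any* Horn formula with the same retained consequences.

The algorithm is Razborov's method of approximations [Raz85], run as a procedure on positive examples made of low-degree polynomials, as in [And85, AB87, HR00]. Its sunflowers are fed to a list decoder [Sud97]. The formulae use secret sharing by inner products [DDV10, GK18]. Comparing the obfuscations of two objects that are equivalent when a formula is unsatisfiable is the approach of Goldwasser and Rothblum [GR07]. The step taken here is to run the method of approximations on random shares, although its negative examples exist only for shares that are hard to find.

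Three other works are close in spirit. Arteche et al. [AARK25] turn a lower bound for resolution into an algorithm that extracts satisfying assignments from refutations. Cavalar et al. [CRGS26] derive the hardness of learning by monotone circuits from monotone lower bounds, under the randomized exponential time hypothesis. Mazor and Pass [MP24] show that obfuscation conflicts with witness-preserving reductions to approximate circuit minimization.

The article is organized as follows. Private forgetting is defined in Section 3. The formulae with a secret are built in Section 4, and the algorithm that recalls the secret is in Section 5. The results on privacy and watermarks are in Section 6. Section 7 covers unit propagation, description logics, monotone circuits and Post's lattice. All proofs are in Appendix A.

## 2 Preliminaries

A clause is Horn if it has at most one positive literal, and definite if it has exactly one. A definite clause is written $B\to v$, where the set of variables $B$ is its body and $v$ its head. A definite formula entails $Y\to v$ exactly when $v$ is in its least model containing $Y$.

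Two formulae are *equivalent on $V$*, written $A\equiv_V B$, if they entail the same formulae over $V$ [LLM03]. Equivalently, the same assignments to $V$ extend to models of $A$ and of $B$. Common equivalence [Lib20] is the case where $V$ is the set of shared variables. Renaming and adding tautologies reduce the general case to it.

A definite formula is *single-head* if each variable heads at most one clause. It is called *two-head* here if it is acyclic, each body has one or two variables, and each variable heads at most two clauses. A monotone circuit of fan-in two translates into a two-head formula: a gate $g=u\wedge v$ becomes $uv\to g$, and a gate $g=u\vee v$ becomes $u\to g$ and $v\to g$.

Every Boolean circuit has a *dual-rail* version of linear size. This is a monotone circuit with two inputs for each bit, meaning "the bit is 0" and "the bit is 1". It gives the original value whenever exactly one input of each pair is true.

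A function is negligible if it is eventually below every inverse polynomial. Two families of distributions are indistinguishable if every polynomial-size family of circuits accepts them with negligibly different probabilities. One-way functions are also meant against polynomial-size circuits. An indistinguishability obfuscator is a randomized polynomial-time algorithm that maps circuits to equivalent circuits, with indistinguishable outputs on equivalent circuits of the same size.

Four known results are used.

**Fact 1** (Lindsey's lemma, see [CG88]). If $A,B\subseteq\{0,1\}^\lambda$, then
$$\Big|\sum_{u\in A,\,u'\in B}(-1)^{\langle u,u'\rangle}\Big|\le\sqrt{|A||B|2^\lambda}.$$

**Fact 2** (Talagrand's inequality [Tal95]). Let $A$ and $B$ be subsets of a finite product probability space, and $t\ge0$. Suppose that for each $K\in B$ there are weights $c_i\ge0$ with $\sum c_i^2=1$ such that $\sum_{i:J_i\ne K_i}c_i\ge t$ for all $J\in A$. Then $\Pr[A]\Pr[B]\le e^{-t^2/4}$.

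**Fact 3** (list decoding [Sud97, GS99]). Given $m$ distinct points of $\mathbb F_q^2$, the polynomials of degree less than $\ell$ whose graph contains more than $2\sqrt{\ell m}$ of them can be listed in time polynomial in $q$ and $\ell$.

**Fact 4.** If one-way functions exist, so do:

- a polynomial-time generator $g:\{0,1\}^\ell\to\{0,1\}^{2\ell}$ whose output is indistinguishable from uniform [HILL99];
- a randomized polynomial-time commitment to $n$-bit strings [Nao91]. The commitments to any two strings are indistinguishable, openings are checked in polynomial time, and with probability at least $1-2^{-n}$ a commitment opens to the committed string only.

If they do not exist, then for every polynomial-time function $h$ on uniform inputs $x$ of length polynomial in $\ell$ there are polynomial-size randomized circuits $I$ such that $(x,h(x))$ and $(I(h(x)),h(x))$ have statistical distance at most $1/10$ for infinitely many $\ell$ [IL89].

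## 3 Private forgetting

**Definition 1.** A *forgetting procedure* is a randomized polynomial-time algorithm. It receives a formula $F$, a set $V$ of variables to retain, and a unary bound $n$ on the length of $(F,V)$. With probability at least $1-2^{-n}$ it outputs a formula $G\equiv_V F$. The output may contain new variables.

Renaming is a forgetting procedure. The next definition rules it out.

**Definition 2.** A forgetting procedure is *private* if its outputs on $(A_n,V_n,n)$ and $(B_n,V_n,n)$ are indistinguishable for all sequences of inputs with $A_n\equiv_{V_n}B_n$.

Privacy is attainable in two simple cases. The first is an instance of the observation that canonical forms are perfect obfuscations [GR07].

**Theorem 1.**

1. *Single-head formulae have a private forgetting procedure with Horn output.*
2. *If an indistinguishability obfuscator for general circuits exists, Horn formulae have a private forgetting procedure with CNF output. Entailment of clauses over $V$ from its outputs is decidable in polynomial time.*

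The negative results below need only a second clause per head, together with the requirement that the output be Horn.

## 4 Formulae with a secret

A secret is a string $s\in\{0,1\}^\ell$, where $\ell$ is always assumed larger than a suitable constant. The other parameters are
$$q=\text{the least power of two that is at least }\ell^7,\qquad k=q\ell^2,\qquad r=32\ell^2k,\qquad \lambda=\ell^2 .$$

The formula contains a test that depends on $s$, and a lock that depends on a Boolean circuit $\varphi$ with $\ell$ inputs. The test is redundant if $\varphi$ is unsatisfiable. Otherwise it matters, but only on inputs that carry a satisfying assignment.

### 4.1 Slots and words

A *slot* is a triple $(i,a,b)$ with $1\le i\le k$ and $a,b\in\mathbb F_q$. The $q^2$ slots with the same $i$ form *bank* $i$.

Identify the pairs $(a,b)$ with the elements of $\mathbb F_{q^2}$, and fix distinct elements $\xi_1,\dots,\xi_k$ of this field. A *word* is a set of slots $\{(i,U(\xi_i))\mid 1\le i\le k\}$, where $U$ is a polynomial of degree less than $\ell$ over $\mathbb F_{q^2}$. A word has one slot in each bank. By interpolation, any $t\le\ell$ slots from distinct banks lie in a uniformly random word with probability $q^{-2t}$.

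The secret defines the polynomial $P_s(X)=\sum_{j=1}^{\ell}s_jX^{j-1}$ over $\mathbb F_q$. Given *offsets* $o\in\mathbb F_q^k$, the slot $(i,a,b)$ is *marked* if $b=P_s(a)+o_i$. The offsets are *good* if, for every secret, every word contains a marked slot.

**Lemma 1.** *Uniformly random offsets are good with probability at least $1-2^{-\ell}$.*

### 4.2 Keys

A *key* $u$ for a slot $e$ comprises a vector $u[e',j]\in\{0,1\}^\lambda$ for each other slot $e'$ of the same bank and each $j\in\{1,\dots,\ell\}$. It is also read as a single string of bits. Keys $u$ and $u'$ for two slots $e$ and $e'$ of the same bank *spell* the string $\omega\in\{0,1\}^\ell$ given by
$$\omega_j=\langle u[e',j],\,u'[e,j]\rangle \bmod 2 .$$

A *table* $K$ assigns a key $K(e)$ to every slot. The variable $x_{e,t,c}$ means that bit $t$ of the key in slot $e$ is $c$. Filling a set of slots $Y$ from a table gives the set of variables
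$$In(Y,K)=\{x_{e,t,c}\mid e\in Y \text{ and bit } t \text{ of } K(e) \text{ is } c\}.$$

### 4.3 The formula

Consider the following monotone circuit.

$$
\begin{aligned}
\mathit{full}_e&=\textstyle\bigwedge_t\,(x_{e,t,0}\vee x_{e,t,1})\\
\mathit{clash}&=\textstyle\bigvee_{e,t}\,(x_{e,t,0}\wedge x_{e,t,1})\\
\mathit{wrong}&=\textstyle\bigvee_{e\ne e'\text{ in the same bank}}\,(\mathit{full}_e\wedge \mathit{full}_{e'}\wedge N_{e,e'})\\
\mathit{word}&=\textstyle W\wedge\bigwedge_i\bigvee_{e\text{ in bank }i}\mathit{full}_e\\
\mathit{hit}&=\textstyle\bigvee_{e\text{ marked}}\mathit{full}_e\\
z&=\mathit{clash}\vee \mathit{wrong}\vee(\mathit{word}\wedge \mathit{hit})
\end{aligned}
$$

Here $N_{e,e'}$ is a dual-rail circuit testing whether the keys in $e$ and $e'$ spell a string that falsifies $\varphi$. The circuit $W$ is a dual-rail test of whether $k$ slots, one per bank, form a word. Its input "bit $j$ of the slot in bank $i$ is $c$" is the disjunction of $\mathit{full}_e$ over the slots $e=(i,a,b)$ such that bit $j$ of $(a,b)$ is $c$.

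The formula $F(\varphi,o,s)$ is the translation of this circuit, plus a clause $z\to y_t$ for every position $t$ where the binary representation of $o$ has a one. These clauses only serve to make the offsets readable. The formula is two-head, and is built in time polynomial in $\ell$ and the size of $\varphi$.

The retained variables $V_\ell$ are all $x_{e,t,c}$, all $y_t$, and $z$. The other gates are to be forgotten.

**Lemma 2.** *Let $o$ be good.*

1. *$F(\varphi,o,s)\models In(\alpha,K)\to z$ for every word $\alpha$ and every table $K$.*
2. *Let $X$ be the set of unmarked slots, and $J$ a table where every two keys of the same bank spell a string satisfying $\varphi$. Then $F(\varphi,o,s)\not\models In(X,J)\to z$.*
3. *If $\varphi$ is unsatisfiable, $F(\varphi,o,s)\equiv_{V_\ell}F(\varphi,o,s')$ for all $s$ and $s'$.*

## 5 Algorithm for recalling the secret

**Theorem 2.** *There is a randomized algorithm* **recall**$(\ell,G)$ *that runs in time polynomial in $\ell$ and the length of $G$, and outputs a list of strings with the following property. Let $\varphi$ be satisfiable and $o$ good. Let $G$ be any Horn formula that entails the same definite clauses over $V_\ell$ as $F(\varphi,o,s)$. Then the list contains $s$ with probability at least $1-2^{-\ell}$.*

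The algorithm is not given $\varphi$, let alone a satisfying assignment. The formula $G$ may be cyclic, of any size, and may use new variables in any way.

### 5.1 Summary

The algorithm fills the slots with random keys and derives rules with short bodies from $G$. It never takes two slots from the same bank, so the lock is never tested. When a rule has many disjoint variants, it replaces them with their common part.

This last step is unsound, so much so that it ends up deriving $z$ from nothing (Section 5.3). Yet it is almost sound on the inputs $In(X,J)$ of Lemma 2, provided that many variants avoid the marked slots. On those inputs $z$ does not follow. Therefore, at some step most variants contain a marked slot (Section 5.4). The marked slots lie on shifted copies of the graph of $P_s$, which is found by list decoding (Section 5.5).

### 5.2 recall()

Let $G'$ be obtained from $G$ by giving the head $z$ to every clause without a positive literal, and then splitting bodies with new variables until each has at most two variables. This formula is definite. For $Y\subseteq V_\ell$ it entails $Y\to z$ exactly when $G$ does: both hold when forward chaining from $Y$ in $G$ reaches $z$ or violates a negative clause.

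Let $S\ge\ell$ be the number of variables that are in $G'$ or in $V_\ell$. If $S>2^\ell$, listing all strings takes polynomial time. Otherwise, let
$$w=2\lceil\log S/\log\ell\rceil .$$
A *term* is a set of at most $w$ slots from distinct banks. A *pair*, written $\rho\Rightarrow v$, comprises a term and one of the $S$ variables.

There are $kq^2<\ell^{24}$ slots, hence at most $\ell^{24w}$ terms. The parameters therefore satisfy
$$w\le\ell,\qquad S\le\ell^{w/2}\le S^2,\qquad rw/q^2\le1/\ell,\qquad \text{number of pairs}\le S^{97}. \tag{1}$$

Given a table $K$, a set of pairs $D$ is built by four rules.

- **Input.** Add $\{e\}\Rightarrow x$ for each $x\in In(\{e\},K)$.
- **Weakening.** If $\rho\Rightarrow v$ is in $D$ and $\rho'\supseteq\rho$ is a term, add $\rho'\Rightarrow v$.
- **Clause.** If $B\to v$ is in $G'$ and $\rho\Rightarrow u$ is in $D$ for all $u\in B$, add $\rho\Rightarrow v$.
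- **Sunflower.** Let $\rho\Rightarrow v$ be a pair not in $D$. A *petal* is a nonempty set $\sigma$, disjoint from $\rho$, such that $\rho\cup\sigma\Rightarrow v$ is in $D$. Scan the petals in a fixed order, keeping each that is disjoint from those already kept. As soon as $r$ are kept, add $\rho\Rightarrow v$ and *store* the union of these $r$ petals.

```
## list the candidate secrets of a Horn formula
# input ℓ: the length of the secret
# input G: a Horn formula
# output: a list of strings of ℓ bits

list recall(ℓ, G)
1. set bit t of o to 1 if G ⊨ z → y_t, and to 0 otherwise
2. compute G' and S; if S > 2^ℓ return all strings of ℓ bits
3. choose a table K uniformly at random
4. starting from D = ∅, apply the four rules until none adds a pair
5. for each stored set Z and each j = 1,...,k
   (a) Z_j = {(a,c) | (i, a, c + o_i) ∈ Z for at least j banks i}
   (b) list every s such that the graph of P_s contains
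       more than 2·sqrt(ℓ·|Z_j|) points of Z_j
6. return the listed strings
```

The running time is polynomial by (1) and Fact 3. The rest of this section assumes the hypotheses of Theorem 2 and $S\le2^\ell$.

### 5.3 Deriving too much

**Lemma 3.** *For every table $K$, the final set $D$ contains $\emptyset\Rightarrow z$.*

The reason is that the sunflower rule leaves few minimal terms, while $z$ follows from all words.

### 5.4 The ideal derivation

The set $D$ is compared with a set $D^*$ that does not depend on $K$. It is only used in the analysis.

A *keyed term* is a term with a key for each of its slots. The restriction $K|\rho$ of a table to a term is an example. The elements of $D^*$ are pairs $\pi\Rightarrow v$ where $\pi$ is a keyed term.

A table $J$ *completes* $\pi\Rightarrow v$ in a set $E$ if $E$ contains $\pi\cup J|\sigma\Rightarrow v$ for some set $\sigma$ of unmarked slots, all from banks that $\pi$ does not meet. Let $\varepsilon=1/(4S^{97})$. The set $D^*$ is built by the following rules, one pair at a time, until none adds a pair.

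- **Input.** Add $J|\{e\}\Rightarrow x$ for every table $J$, slot $e$ and $x\in In(\{e\},J)$.
- **Weakening** and **Clause.** These are as above, on keyed terms.
- **Completion.** Add $\pi\Rightarrow v$ if a uniformly random table completes it in the current set with probability at least $1-\varepsilon$.

**Lemma 4.** *The set $D^*$ does not contain $\emptyset\Rightarrow z$.*

This is where the satisfiability of $\varphi$ is used. A term sees only one key per bank, and such views cannot tell uniform keys from keys that spell a satisfying assignment.

Completion looks at almost all tables, while the algorithm has only one. The next lemma shows that one is enough.

**Lemma 5.** *With probability at least $1-2^{-\ell}$ over $K$, the following holds for every term $\rho$ and variable $v$. Suppose there are $r/2$ pairwise disjoint nonempty sets $\sigma$ of unmarked slots, each disjoint from $\rho$, such that $K|(\rho\cup\sigma)\Rightarrow v$ is in $D^*$. Then $K|\rho\Rightarrow v$ is in $D^*$.*

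### 5.5 Decoding

The three lemmas together force some stored set to contain many marked slots. That suffices for finding the secret.

**Lemma 6.** *If a stored set contains more than $r/2$ marked slots,* **recall** *lists $s$.*

## 6 Privacy and watermarks

If $\varphi$ is satisfiable, the secret survives in every correct result of forgetting. If it is not, the secret is irrelevant to the retained consequences, and a private procedure must hide it. A private procedure therefore decides satisfiability.

**Theorem 3.** *The following are equivalent.*

1. *Horn formulae have a private forgetting procedure with Horn output.*
2. *Two-head formulae have a private forgetting procedure with Horn output.*
3. NP ⊆ BPP.

This argument relies on the procedure being correct also when $\varphi$ is satisfiable. An adversary who bets on unsatisfiability may simply delete the gate $\mathit{hit}$, and is right whenever the secret is irrelevant. The next definition asks for formulae where no such bet pays off.

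**Definition 3.** A *watermarking scheme for Horn formulae* comprises sets of variables $V'_\ell$ and two polynomial-time algorithms. The first, **embed**$(R,m)$, turns a random string $R$ of length polynomial in $\ell$ and a message $m\in\{0,1\}^\ell$ into a Horn formula. The second, **extract**$(\ell,G)$, is randomized and outputs a list of strings. Two conditions are required.

1. For all but a negligible fraction of the strings $R$, the $2^\ell$ formulae **embed**$(R,m)$ are all equivalent on $V'_\ell$.
2. For every polynomial-size family of circuits $C$ and every sequence of messages $m$, let $F=\textbf{embed}(R,m)$ and $G=C(F)$. The probability that $G$ is Horn, $G\equiv_{V'_\ell}F$, and **extract**$(\ell,G)$ does not list $m$ is negligible.

The adversary $C$ may know the scheme and the message. It may be wrong on almost all inputs, and wins by any non-negligible chance of success. By the first condition, small equivalent formulae that are unrelated to the message exist. By the second, they cannot be found.

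**Theorem 4.** *A watermarking scheme for Horn formulae exists if and only if one-way functions exist. In that case, its formulae can be taken two-head.*

The message is split as $s_0\oplus s_1$, and each share goes into a formula of Section 4. One of the two has a satisfiable lock and the other does not. The share behind the unsatisfiable lock can be changed at will, which makes the message irrelevant. The other share cannot be removed at all, by Theorem 2. Erasing the message thus requires telling the two locks apart. The construction is repeated $\ell$ times to defeat guessing.

## 7 Other languages

### 7.1 Larger output languages

Theorem 2 only uses the definite clauses that $G$ entails. It applies to every language where these can be captured by a Horn formula.

A CNF formula is *propagating on $V$* if unit propagation refutes the negation of every clause over $V$ that the formula entails. For a terminology in the description logic $\mathcal{EL}$, variables are read as concept names, and the clause $A_1\dots A_t\to B$ as the inclusion $A_1\sqcap\dots\sqcap A_t\sqsubseteq B$. The following translations are adapted from [BKNW09] and [BBL05].

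**Lemma 7.** *A CNF formula propagating on $V$, or an $\mathcal{EL}$ terminology, can be turned in polynomial time into a Horn formula that entails the same definite clauses over $V$.*

**Corollary 1.** *Unless* NP ⊆ BPP*, two-head formulae have no private forgetting procedure whose output is propagating on $V$. They have none whose output is an $\mathcal{EL}$ terminology either, even if it only has to preserve the definite clauses over $V$. Under the same assumption, no indistinguishability obfuscator maps monotone circuits to monotone circuits.*

### 7.2 Post's lattice

Let $\Gamma$ be a finite set of nonempty Boolean relations. A $\Gamma$-formula is a conjunction of equalities and of relations of $\Gamma$ applied to variables. The language $\Gamma$ *expresses* the relations that result from forgetting variables from its formulae. A nonempty relation is expressible exactly when it is closed under the polymorphisms of $\Gamma$, the operations that preserve all its relations [Gei68].

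By Post's classification, exactly one of the following holds for a finite $\Gamma$ [Pos41, BRSV05].

- **(a)** Some polymorphism is a near-unanimity operation.
- **(b)** All polymorphisms are affine, and $x\oplus y\oplus z$ is one of them.
- **(c)** All relations are Horn and $\Gamma$ expresses $ab\to c$, or the same holds after exchanging true and false.
- **(d)** Every polymorphism depends on at most one argument.

**Theorem 5.** *A private forgetting procedure from $\Gamma$-formulae to $\Gamma$-formulae exists:*

- *unconditionally in cases (a) and (b);*
- *if and only if* NP ⊆ BPP *in case (c);*
- *if one-way functions exist in case (d).*

*In particular, if one-way functions exist, private forgetting fails exactly in case (c).*

## 8 Conclusions

Some comments on the results follow.

- New variables solve the problem of size after forgetting, but not that of secrecy. Unless NP ⊆ BPP, a procedure for all Horn formulae has to give up polynomial time, privacy or Horn output.

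- The obstacle is not the tractability of reasoning. Given obfuscation for circuits, privacy is compatible with polynomial-time entailment. It is reasoning by forward chaining or unit propagation that exposes the secret.

- The single-head restriction was introduced for efficiency. It also guarantees privacy, and a second clause per head already loses it unless NP ⊆ BPP.

- The formulae are artificial and the exponents are large. The secret is recovered within a list. The watermark is placed in formulae generated by the scheme, not in arbitrary ones. Nothing is claimed about the leakage from any specific knowledge base.

Two questions are left open. The first is which classes between single-head and two-head formulae have private forgetting. The second is the classification of constraint languages over larger finite domains, where propagation and linear algebra may be combined.

## A Proofs

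### A.1 Proofs of Section 3

**Proof of Theorem 1.** Forgetting from a single-head formula without new variables takes polynomial time [Lib20]. The Guigues–Duquenne basis of the resulting definite formula depends only on its models, and is computable in polynomial time [GD86, AB11]. Printed in a fixed order, it is the same for all inputs that are equivalent on $V$.

For the second claim, consider the function that maps $Y\subseteq V$ to $\bot$ if $F\cup Y$ is inconsistent, and to $\{v\in V\mid F\cup Y\models v\}$ otherwise. It depends only on the consequences of $F$ on $V$. Forward chaining computes it by a circuit, which is padded to a size depending only on $n$. Let $C$ be the obfuscation of this circuit.

The output is the gate-by-gate CNF encoding of $C(Y)=Y$. It is correct because $Y$ extends to a model of the Horn formula $F$ exactly when $C(Y)=Y$. It is private because it is computed from $C$ and $V$ alone.

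The circuit $C$ can be read back from the encoding. A clause with negated variables $Y$ is entailed exactly when $C(Y)$ is $\bot$ or contains a positive variable of the clause. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 1.** Fix a secret and a word. The slot of the word in bank $i$ is marked for exactly one value of $o_i$. The word therefore has no marked slot with probability $(1-1/q)^k\le e^{-\ell^2}$. There are $2^\ell$ secrets and $q^{2\ell}$ words, and $2^\ell q^{2\ell}e^{-\ell^2}\le2^{-\ell}$ for large $\ell$. ∎

**Proof of Lemma 2.** Let $f$ be the function computed by the circuit. An assignment to $V_\ell$ extends to a model of the formula exactly when it satisfies the clauses $z\to y_t$ and sets $z$ to true if $f$ is true. In particular, for a set $Y$ of input variables, $Y\to z$ is entailed exactly when $f(Y)=1$.

On $In(\alpha,K)$, the full slots are those of $\alpha$. Therefore $\mathit{word}$ is true. So is $\mathit{hit}$, since the offsets are good. This proves the first claim.

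On $In(X,J)$, $\mathit{clash}$ is false and the full slots are the unmarked ones. Therefore $\mathit{hit}$ is false. When $e$ and $e'$ are both full, $N_{e,e'}$ receives proper dual-rail inputs, and is false because the keys spell a satisfying string. Therefore $\mathit{wrong}$ is false. This proves the second claim.

Let $\varphi$ be unsatisfiable. Take an input where $\mathit{clash}$ and $\mathit{wrong}$ are false and $\mathit{word}$ is true. Every full slot holds exactly one key. Two full slots in a bank would spell a string falsifying $\varphi$, making $\mathit{wrong}$ true. Hence each bank has exactly one full slot.

The inputs of $W$ are then proper, so the full slots form a word. Since the offsets are good, $\mathit{hit}$ is true. This shows that $f=\mathit{clash}\vee\mathit{wrong}\vee\mathit{word}$, which does not depend on $s$. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 3.** Call $\tau$ *minimal for $v$* if $\tau\Rightarrow v$ is in $D$ and this holds for no proper subset of $\tau$.

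The first step is to show that at most $(rw)^t$ terms of size $t$ are minimal for $v$. If $\rho\Rightarrow v$ is not in the final $D$, the scan of its petals keeps fewer than $r$ of them. Their union $H(\rho)$ has at most $rw$ slots and meets every petal.

Let $\tau$ be minimal for $v$, and $\rho$ a proper subset of it. Then $\rho\Rightarrow v$ is not in $D$ and $\tau\setminus\rho$ is one of its petals. Therefore $\tau\setminus\rho$ contains a slot of $H(\rho)$. As a result, $\tau$ is reached from $\emptyset$ in $|\tau|$ steps, each adding to the current set $\rho$ one of the at most $rw$ slots of $H(\rho)$. This proves the bound.

By (1), a random word contains some term of size $t$ that is minimal for $v$ with probability at most $(rw/q^2)^t\le\ell^{-t}$. It contains a term of size greater than $w/2$ that is minimal for some variable with probability at most
$$S\sum_{t>w/2}\ell^{-t}\le 2S\ell^{-w/2-1}\le 2/\ell .$$

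Assume that $\emptyset\Rightarrow z$ is not in $D$. A random word then contains a term that is minimal for $z$ with probability at most $\sum_{t\ge1}\ell^{-t}\le2/\ell$. Since $4/\ell<1$, some word $\alpha$ contains no term of either kind. Let
$$M=\{v\mid \rho\Rightarrow v\text{ is in }D\text{ for some }\rho\subseteq\alpha\}.$$
This set does not contain $z$. It contains $In(\alpha,K)$ by the input rule.

It is also a model of $G'$. Let $B\to v$ be a clause of $G'$ with $B\subseteq M$. Each of the at most two variables of $B$ has a minimal term contained in $\alpha$, which has size at most $w/2$. The union $\rho$ of these terms has at most $w$ slots. They are in distinct banks because $\rho\subseteq\alpha$, so $\rho$ is a term. The weakening and clause rules give $\rho\Rightarrow v$, and $v\in M$.

Therefore $G'\not\models In(\alpha,K)\to z$, contradicting the first claim of Lemma 2. ∎

**Proof of Lemma 4.** Fix a string $\omega$ that satisfies $\varphi$. The vectors of a table $J$ are partitioned into *couples* $(J(e)[e',j],\,J(e')[e,j])$, one for each two slots of a bank and each $j$. There are at most $kq^4\ell/2$ couples.

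A *spelling table* is drawn by choosing the couples independently, each uniformly among those of inner product $\omega_j$. Every two keys of a bank then spell $\omega$, and distinct banks are independent.

*First step: spelling tables complete almost as often as uniform ones.* Fix a set $E$ and a pair $\pi\Rightarrow v$. Move from the uniform to the spelling distribution one couple at a time. Let $(u,u')$ be the couple being changed, belonging to the slots $e$ and $e'$, and fix all other couples.

A keyed term contains at most one of $e$ and $e'$. Each condition "$\pi\cup J|\sigma\Rightarrow v$ is not in $E$" therefore depends on at most one of $u$ and $u'$. Failing to complete is the conjunction of these conditions. It has the form $u\in A$ and $u'\in B$.

Let $p$ be the uniform probability of this event, and $\delta=2^{-\lambda/2}$. By Fact 1, the uniform probability that it holds and $\langle u,u'\rangle=\omega_j$ is at most $(p+\delta)/2$. The uniform probability of $\langle u,u'\rangle=\omega_j$ is at least $(1-\delta^2)/2$. After the change, the event has probability at most
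$$\frac{p+\delta}{1-\delta^2}\le p+2\delta .$$
Over all couples, the probability of failing to complete grows by at most $kq^4\ell\,2^{-\ell^2/2}$. For large $\ell$ this is at most $2^{-97\ell-2}\le\varepsilon$.

*Second step: the first violated pair.* Let $M(J)$ be the least model of $G'$ containing $In(X,J)$. Say that $J$ *violates* $\pi\Rightarrow v$ if the slots of $\pi$ are unmarked, $J$ agrees with $\pi$, and $v\notin M(J)$. By the second claim of Lemma 2, every spelling table violates $\emptyset\Rightarrow z$.

Assume this pair is in $D^*$. Every spelling table $J$ then has a first violated pair $\pi\Rightarrow v$, in the order of addition to $D^*$.

Pairs added by the input rule are never violated. If the conclusion of the weakening or clause rule is violated, so is one of its premises. The first violated pair was therefore added by completion. Moreover, $J$ does not complete it in the set of earlier pairs, as otherwise $J$ would violate the earlier pair $\pi\cup J|\sigma\Rightarrow v$.

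For a fixed pair added by completion, a spelling table fails to complete it in the set of earlier pairs with probability at most $2\varepsilon$, by the first step. This event depends only on the banks that $\pi$ does not meet. It is therefore independent of $J$ agreeing with $\pi$. A union bound gives
$$1\le 2\varepsilon\sum_{\pi,v}\Pr[J\text{ agrees with }\pi]\le2\varepsilon S^{97}=\tfrac12 .$$
The second inequality holds because, for each term, the probabilities of its possible keys add up to one. This is a contradiction. ∎

**Proof of Lemma 5.** Fix $\rho$, $v$ and the keys of $K$ in the banks that $\rho$ meets. Let $\pi=K|\rho$. Nothing is to be proved if $\pi\Rightarrow v$ is in $D^*$, so assume it is not.

The keys of the remaining slots form a product space, with one coordinate per slot. Let $A$ be the set of its points that do not complete $\pi\Rightarrow v$ in $D^*$. Since $D^*$ is closed under completion, $\Pr[A]>\varepsilon$. Let $B$ be the set of its points for which $r/2$ sets $\sigma$ as in the statement exist. These sets lie in the remaining banks, because each $\rho\cup\sigma$ is a term.

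Take $K\in B$, and let $I$ be the union of its $r/2$ sets. Then $|I|\le rw/2$. Every $J\in A$ differs from $K$ on some slot of each set, as otherwise $J$ would complete the pair. Give weight $1/\sqrt{|I|}$ to the slots in $I$ and zero to the others. The slots where $J$ and $K$ differ have total weight at least
$$\frac{r/2}{\sqrt{rw/2}}=\sqrt{\frac r{2w}} .$$
By Fact 2, $\Pr[B]\le e^{-r/(8w)}/\varepsilon\le4S^{97}e^{-\ell^2}$.

A union bound over the pairs bounds the probability of failure by $4S^{194}e^{-\ell^2}$. Since $S\le2^\ell$, this is at most $2^{-\ell}$ for large $\ell$. ∎

**Proof of Lemma 6.** Step 1 reads the offsets correctly, since $F(\varphi,o,s)$ entails $z\to y_t$ exactly when bit $t$ of $o$ is one.

Let $Z$ be the stored set, and $t_j$ the number of points of $Z_j$ on the graph of $P_s$. A point that comes from exactly $h$ slots of $Z$ is in $Z_1,\dots,Z_h$ only. Therefore $\sum_j|Z_j|=|Z|\le r\ell$, and $\sum_jt_j$ is the number of marked slots in $Z$.

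If $s$ is not listed, $t_j\le2\sqrt{\ell|Z_j|}$ for all $j$. The Cauchy–Schwarz inequality gives
$$r/2<\sum_{j=1}^k t_j\le2\sqrt{\ell k\textstyle\sum_j|Z_j|}\le2\sqrt{\ell^2kr}.$$
This implies $r<16\ell^2k$, contrary to the definition of $r$. ∎

**Proof of Theorem 2.** The running time is established in Section 5.2, and the case $S>2^\ell$ is immediate. Otherwise, let $K$ have the property in Lemma 5. Assume that every stored set has at most $r/2$ marked slots.

By induction on the construction of $D$, if $\rho\Rightarrow v$ is in $D$ then $K|\rho\Rightarrow v$ is in $D^*$. For the first three rules this holds because $D^*$ has the same rules. In an application of the sunflower rule, the $r$ petals are disjoint and contain at most $r/2$ marked slots overall. At least $r/2$ of them contain none, and Lemma 5 applies.

Lemma 3 then places $\emptyset\Rightarrow z$ in $D^*$, contradicting Lemma 4. Some stored set therefore has more than $r/2$ marked slots, and $s$ is listed by Lemma 6. ∎

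### A.4 Proofs of Section 6

**Proof of Theorem 3.** The first condition trivially implies the second.

*The second implies the third.* Let $\varphi$ be a CNF formula of length $\ell$, regarded as a circuit with $\ell$ inputs. Let $n(\ell)\ge\ell$ be an increasing polynomial bounding the length of $(F(\varphi,o,s),V_\ell)$. Choose $o$ and $s$ uniformly. Run the private procedure on $(F(\varphi,o,s),V_\ell,n(\ell))$, and **recall** on its output. Accept if $s$ is listed.

If $\varphi$ is satisfiable, acceptance has probability at least $1-3\cdot2^{-\ell}$ by Lemma 1, Definition 1 and Theorem 2.

Let $\varphi$ be unsatisfiable and $o$ good. Let $p(s,s')$ be the probability that $s$ is listed when the procedure is run on $F(\varphi,o,s')$. Lists have polynomial length, so the average of $p(s,0^\ell)$ over $s$ is negligible.

By Lemma 2, $F(\varphi,o,s)$ and $F(\varphi,o,0^\ell)$ are equivalent on $V_\ell$. Therefore $p(s,s)\le p(s,0^\ell)+1/10$ for all large $\ell$ and all such $\varphi$, $o$ and $s$. Otherwise, for infinitely many $\ell$, **recall** with $s$ and suitable coins wired in would be a polynomial-size circuit contradicting privacy.

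An unsatisfiable formula of large length is thus accepted with probability at most $1/10$ plus a negligible amount. Satisfiability is in BPP.

*The third implies the first.* Given $(F,V)$, take the first string, by length and then lexicographically, that describes a Horn formula equivalent to $F$ on $V$. It is no longer than $F$, and is the same for all inputs equivalent on $V$. Equivalence on $V$ is in $\Pi_2^p$, so prefix search finds this string with an oracle in the polynomial hierarchy.

If NP ⊆ BPP, the whole hierarchy is in BPP [Zac88]. The string is then computed in randomized polynomial time with error at most $2^{-n}$. The outputs on equivalent inputs have negligible statistical distance. ∎

**Proof of Theorem 4.** *One-way functions give a scheme.* Let $g$ be the generator of Fact 4. For $\eta\in\{0,1\}^{2\ell}$, let $\varphi_\eta$ be a circuit that accepts $\omega$ exactly when $g(\omega)=\eta$.

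The string $R$ comprises offsets $o$ and, for each $j=1,\dots,\ell$, a bit $c_j$, strings $t_j,\omega_j\in\{0,1\}^\ell$ and a string $\theta_j\in\{0,1\}^{2\ell}$. All are uniform and independent. Define
$$\eta_{j,c_j}=g(\omega_j),\quad s_{j,c_j}=t_j,\qquad\quad \eta_{j,1-c_j}=\theta_j,\quad s_{j,1-c_j}=t_j\oplus m .$$

The formula **embed**$(R,m)$ is the union of the $2\ell$ components $F(\varphi_{\eta_{j,c}},o,s_{j,c})$. Each is on its own copy of the variables, indexed by $(j,c)$. The set $V'_\ell$ is the union of the copies of $V_\ell$.

The algorithm **extract** runs **recall** on $G$ once for each copy of $V_\ell$, obtaining lists $L_{j,c}$. It outputs all strings $s\oplus s'$ with $s\in L_{j,0}$ and $s'\in L_{j,1}$ for some $j$.

Except with probability $(\ell+1)2^{-\ell}$, the offsets are good and no $\theta_j$ is in the range of $g$. The message then occurs only in components with an unsatisfiable circuit. The first condition of Definition 3 follows from Lemma 2.

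For the second condition, fix $C$ and $m$, and let $p$ be the probability to be bounded. Let $T$ be the event
$$s_{j,c_j}\in L_{j,c_j}\quad\text{and}\quad s_{j,1-c_j}\notin L_{j,1-c_j}\qquad\text{for all } j .$$

The components are satisfiable and share no variables. A formula equivalent to their union on $V'_\ell$ is therefore equivalent to each of them on its copy of $V_\ell$. The circuit of component $(j,c_j)$ is satisfiable.

By Lemma 1 and Theorem 2, the probability that $G$ is Horn and equivalent to $F$ on $V'_\ell$ but some $s_{j,c_j}$ is missing from its list is at most $(\ell+1)2^{-\ell}$. If none is missing and $m$ is not output, $T$ holds, since $s_{j,0}\oplus s_{j,1}=m$. Hence
$$\Pr[T]\ge p-(\ell+1)2^{-\ell}.$$

The experiment and the event $T$ can be computed by a polynomial-size randomized circuit from the strings $g(\omega_j)$, without the seeds. Replacing these $\ell$ strings with uniform ones, one at a time, changes $\Pr[T]$ negligibly.

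After the replacement, all $\eta_{j,c}$ are uniform and independent. Each $(s_{j,0},s_{j,1})$ is uniform among the pairs with sum $m$, whatever $c_j$ is. The strings $s_{j,c}$, the formula and the lists are thus jointly independent of $(c_1,\dots,c_\ell)$. Given the strings and the lists, at most one value of this vector makes $T$ true. Therefore $T$ now has probability at most $2^{-\ell}$, and $p$ is negligible.

*A scheme gives one-way functions.* Assume that a scheme exists and one-way functions do not. Let $h(R,m)=(F,m)$ with $F=\textbf{embed}(R,m)$, and let $I$ be the circuits of Fact 4 for $h$.

For uniform $R$ and $m$, the formula **embed**$(R,0^\ell)$ is equivalent to $F$ on $V'_\ell$, except with negligible probability. It is independent of $m$, so **extract** lists $m$ from it with negligible probability.

Replace $R$ in **embed**$(R,0^\ell)$ with the first component $R'$ of $I(F,m)$. For infinitely many $\ell$, with probability at least $4/5$, the result is still equivalent to $F$ on $V'_\ell$ and $m$ is not listed from it. Fixing the best $m$ and the best coins of $I$ makes $F\mapsto\textbf{embed}(R',0^\ell)$ a polynomial-size circuit that violates the second condition. ∎

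### A.5 Proofs of Section 7

**Proof of Lemma 7.** Let $G$ be propagating on $V$. For each $v\in V$, take a new variable $[l]_v$ for every literal $l$, and the following clauses:

- the fact $[\neg v]_v$, and $x\to[x]_v$ for each $x\in V$;
- $\{[\neg l']_v\mid l'\in C\setminus\{l\}\}\to[l]_v$ for each clause $C\in G$ and each $l\in C$;
- $[x]_v[\neg x]_v\to v$ for each variable $x$, and the fact $v$ if $G$ contains the empty clause.

Consider forward chaining from $Y\subseteq V$. By induction, it derives $[l]_v$ only if $G\cup Y\cup\{\neg v\}\models l$, and $v$ only if $G\cup Y\models v$. Conversely, if $G\models Y\to v$, unit propagation from $Y\cup\{\neg v\}$ reaches a conflict. The clauses for $v$ simulate it and derive $v$.

Let $\mathcal T$ be an $\mathcal{EL}$ terminology. Three facts from [BBL05] are used, where $\top$ counts as a name.

- With new names, all axioms can be given the forms $A\sqsubseteq B$, $A_1\sqcap A_2\sqsubseteq B$, $A\sqsubseteq\exists p.B$ and $\exists p.A\sqsubseteq B$.
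- Subsumption is decidable in polynomial time.
- $\mathcal T$ has a model with an element $d_B$ for each name $B$, where $d_B$ belongs to a name $A$ exactly when $\mathcal T\models B\sqsubseteq A$.

Let $H$ comprise the fact $\top$, the clause $A_1A_2\to B$ for each axiom of the second form, and $A\to B$ whenever $\mathcal T\models A\sqsubseteq B$. All of these follow from $\mathcal T$.

Conversely, let $M$ be a model of $H$. Add to the model above an element $d$ that belongs exactly to the names in $M$. Give it a $p$-edge to $d_B$ for each axiom $A\sqsubseteq\exists p.B$ with $A\in M$. The old elements are unaffected, and $d$ satisfies the axioms of the first three forms.

Suppose that $\exists p.A'\sqsubseteq B'$ is an axiom and such an edge reaches an element $d_B$ of $A'$. Then $\mathcal T\models A\sqsubseteq B'$, so $B'\in M$. The fourth form is satisfied too. Every model of $H$ is thus realized in a model of $\mathcal T$, and $H$ entails every definite clause that $\mathcal T$ does. ∎

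**Proof of Corollary 1.** For the first two claims, apply the translation of Lemma 7 before **recall** in the proof of Theorem 3. The hypothesis of Theorem 2 still holds, and a polynomial-time translation preserves indistinguishability.

For the third, let $F$ be two-head. For each $v\in V$, forward chaining gives a monotone circuit deciding $F\models Y\to v$ on input $Y\subseteq V$. Pad these circuits to a size depending only on $n$, and obfuscate them independently. Translate the results into clauses, and add a clause from each output gate to its variable $v$.

The resulting definite formula derives the same variables of $V$ as $F$ from every $Y\subseteq V$, so it is equivalent to $F$ on $V$. Inputs equivalent on $V$ give equivalent circuits, and replacing these one at a time proves privacy. Theorem 3 gives NP ⊆ BPP. ∎

**Proof of Theorem 5.** Let $Q$ be the set of assignments to $V$ that extend to models of the input $F$. For each expressible relation of bounded arity, one defining $\Gamma$-formula is fixed in advance. New variables are always the first available ones outside $V$.

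In cases (a) and (b), the output will depend only on $Q$ and $V$, which implies privacy. Satisfiability is polynomial in these cases, and a fixed unsatisfiable $\Gamma$-formula is output if $Q$ is empty.

*Case (a).* Let the near-unanimity operation have arity $d+1$. Then $Q$ is the conjunction of its projections on at most $d$ variables, and satisfiability is polynomial even with some variables fixed [JCC98]. The projections are expressible and computable in polynomial time. The output is the conjunction of their fixed definitions.

*Case (b).* All relations are solution sets of linear systems over $\mathbb F_2$. The relation $x\oplus y\oplus z=v$ is expressible, since affine operations preserve it. Gaussian elimination gives the unique reduced echelon system for $Q$.

In each equation, repeatedly replace three variables with a new one defined as their sum, until at most two remain. Let $Q'$ be the projection on these remaining variables of $Q$ together with the definitions. It is expressible and is computed by Gaussian elimination. It implies the shortened equation, and follows from $Q$ and the definitions. The output comprises the definitions and the relation $Q'$ of each equation.

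*Case (c).* By symmetry, assume that the relations are Horn. Two-head formulae translate into $\Gamma$-formulae, since $ab\to c$ is expressible and $a\to c$ is its instance $aa\to c$. In turn, $\Gamma$-formulae translate into Horn formulae. Both translations take polynomial time and preserve equivalence on $V$.

A private procedure for $\Gamma$ therefore implies NP ⊆ BPP by Theorem 3. The converse is proved as in that theorem, by taking the first equivalent $\Gamma$-formula.

*Case (d).* Commit to the description of $F$, padded to $n$ bits. Consider the statement "the commitment opens to a formula, and the assignment to $V$ extends to a model of that formula". It is an NP statement. The Cook–Levin construction turns it into a 3CNF formula $H$ computed from the commitment, $V$ and $n$ only. Tautologies are added so that all variables of $V$ occur in $H$. With probability at least $1-2^{-n}$, $H\equiv_VF$.

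It remains to turn $H$ into a $\Gamma$-formula. This is done by the usual device of two variables $v_0$ and $v_1$ standing for the constants. Let $U$ be the set of unary polymorphisms. Replace each clause $C$ with the following relation on $v_0$, $v_1$ and the variables of $C$:
$$\{(u(0),u(1),u(\bar a))\mid u\in U,\ \bar a\text{ satisfies }C\}.$$
It is closed under $U$, hence under all polymorphisms, and is therefore expressible.

In a model of the result, the values of $v_0$ and $v_1$ determine $u$. If $u$ is the identity or the negation, the other variables range over the images under $u$ of the models of $H$. If $u$ is constant, they all take that constant value.

The set $Q$ is closed under $U$. It contains the constant assignment of every constant $u\in U$, since that assignment satisfies all $\Gamma$-formulae. The identity is in $U$. The projection of the result on $V$ is therefore exactly $Q$.

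The output is computed in polynomial time from the commitment, $V$ and $n$. The indistinguishability of commitments makes it private.

The last claim of the theorem follows because the existence of one-way functions excludes NP ⊆ BPP. ∎
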